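# When Do Competing Inventories Settle? Learning from Sales under Arbitrary Demand

Claude

*Autonomous unpublished manuscript*

Competing firms adjust their inventories from their own sales, using a common step size $a_t$ and one of the two rules of Zeinalzadeh, Alptekinoğlu and Arslan. We let demand be iid with an arbitrary distribution, so that there may be a continuum of equilibria, and ask whether the inventories still settle. For the multiplicative rule we require that zero demand not be too likely. We prove that every limit point is a Nash equilibrium. Convergence holds for all demand distributions if and only if the substitution network has no closed bipartite class. If the whole market is such a class and $a_t$ is nonincreasing, convergence holds for all bounded densities of bounded support if and only if $\sum_t a_t^{3/2}<\infty$. With integer demand, two firms always settle and three need not. In a market with three possible demand vectors, the additive rule oscillates forever with probability one for every step size $ct^{-\kappa}$ with $1/2<\kappa\le1$.

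*Key words:* inventory competition, learning, discrete demand, multiple equilibria

## 1. Introduction

This paper asks whether firms that learn from their own sales come to rest when nothing is assumed about the shape of the demand distribution.

Zeinalzadeh, Alptekinoğlu and Arslan (2012), henceforth ZAA, study an additive learning rule and the multiplicative rule of Burnetas and Smith (2000). They prove convergence to the unique equilibrium when the joint distribution function of demand is continuous and strictly increasing. Their rules are distribution-free, but their theorem excludes, for example, all integer demands. Atoms make the mean dynamics discontinuous and can create whole segments of equilibria. Reaching the equilibrium set and settling at one of its points then become different questions, and we show that they have different answers.

Discrete demand has been treated for a single firm (Huh and Rusmevichientong 2009). For several firms, the uniqueness theorem of Netessine and Rudi (2003) assumes a density, and the learning results of Mertikopoulos and Zhou (2019) and Jordan et al. (2025) assume differentiable payoffs and a monotonicity or stability condition. Benaïm et al. (2005) allow discontinuities, but locate limit points only within a chain transitive set. Two other papers are close to our arguments. Bravo and Cominetti (2024) prove convergence of noisy iterations of nonexpansive maps for steps $t^{-\kappa}$ with $2/3<\kappa\le1$. The sufficiency half of our Theorem 3 adapts their method. Wei et al. (2017) observe that Filippov solutions of sign-based consensus protocols can slide along a line of rest points. Theorems 2–4 show when the discrete learning process itself keeps moving back and forth along such a line.

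We write $I\{\cdot\}$ for an indicator, $x^+:=\max(x,0)$, and $\|\cdot\|$ for the Euclidean norm. "Almost surely" is abbreviated a.s. The letter $C$ denotes a finite constant that may change from line to line and, in pathwise arguments, may depend on the path.

## 2. Model

The market and the learning rules are those of ZAA.

### 2.1. One-Shot Game

Firms $1,\dots,N$ choose inventories $y\in\mathbb R_+^N$ and receive random first-choice demands $d\in\mathbb R_+^N$, which may be dependent. A fraction $\alpha_{i,j}$ of the first-choice customers turned away by firm $j$ try firm $i$. The total demand of firm $i$ is therefore

$$\bar d_i(y):=d_i+\sum_j\alpha_{i,j}(d_j-y_j)^+ .$$

Up to a positive factor, its expected profit is $\gamma_iy_i-E[(y_i-\bar d_i(y))^+]$, where $\gamma_i$ is its critical ratio.

**Assumption 1.** *For all $i,j$: $0<\gamma_i<1$, $\alpha_{i,j}\ge0$, $\alpha_{i,i}=0$ and $\sum_\ell\alpha_{\ell,j}\le1$.*

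The best responses of firm $i$ form the interval $[L_i(y),U_i(y)]$, where

$$L_i(y):=\min\{z:P[\bar d_i(y)\le z]\ge\gamma_i\},\qquad U_i(y):=\inf\{z:P[\bar d_i(y)\le z]>\gamma_i\}.$$

Thus $y$ is a Nash equilibrium exactly when $L_i(y)\le y_i\le U_i(y)$ for all $i$.

Draw a link $j\to i$ when $\alpha_{i,j}>0$. A *closed class* is a strongly connected set $K$ of firms such that $\sum_{i\in K}\alpha_{i,j}=1$ for all $j\in K$. By the Perron–Frobenius theorem, it carries a positive vector $w$, unique up to scale, with

$$\sum_{j\in K}\alpha_{i,j}w_j=w_i,\qquad i\in K. \tag{1}$$

The class is *bipartite* if it splits into sides $K_+$ and $K_-$ so that every link within $K$ joins opposite sides. We then put $\sigma_i=\pm1$ for $i\in K_\pm$. The simplest example is the duopoly in which all unserved customers switch, as in Lippman and McCardle (1997).

The following market adds to that duopoly a third firm with constant demand.

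**Proposition 1.** *Let $N=3$, $\gamma=(\frac12,\frac12,\frac13)$, $\alpha_{1,2}=\alpha_{2,1}=1$ and $\alpha_{1,3}=\beta\in(0,1]$, with no other links. Let $d$ equal $(0,0,1)$, $(1,2,1)$ and $(2,1,1)$ with probabilities $p_0=0.449$, $p_1=0.276$ and $p_2=0.275$. The equilibria are the points $(x,3-x,1)$ with $1\le x\le2$.*

*Proof.* Firm 3 must stock 1, and then turns nobody away. Since $p_0<\frac12<p_0+\min(p_1,p_2)$, the other best responses are $y_1=1+(2-y_2)^+$ and $y_2=1+(2-y_1)^+$. These equations define the stated segment. ∎

### 2.2. Repeated Game

The game is played in periods $t=1,2,\dots$ without carryover, starting from deterministic inventories. From its sales, firm $i$ learns whether it had stock left over:

$$I_{i,t}:=I\{\bar d_{i,t}(y_t)<y_{i,t}\}.$$

Either all firms use the additive rule

$$y_{i,t+1}=\big(y_{i,t}+a_t(\gamma_i-I_{i,t})\big)^+,\qquad y_{i,1}\ge0, \tag{2}$$

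or all use the multiplicative rule

$$y_{i,t+1}=y_{i,t}\big(1+a_t(\gamma_i-I_{i,t})\big),\qquad y_{i,1}>0. \tag{3}$$

**Assumption 2.** *The demands $d_t$ are iid in $\mathbb R_+^N$. Under rule (3), also $P[d_i=0]<\gamma_i$ for each firm $i$ in a closed class.*

**Assumption 3.** *The steps $a_t\ge0$ are deterministic, $\sum_ta_t=\infty$ and $\sum_ta_t^2<\infty$. Under rule (3), also $a_t(1-\gamma_i)<1$ for all $i,t$.*

Under rule (2), the demand distribution is unrestricted. The extra condition in Assumption 2 says that the firm would stock a positive amount even if no customer switched to it.

## 3. Learning under Arbitrary Demand

The proof of ZAA traps the mean dynamics in boxes that shrink to the unique equilibrium. With many equilibria no such boxes exist, so we compare the sizes of the firms' oscillations instead. A firm can keep oscillating only if its rivals move its best response by as much. This requires that the oscillation lose nothing as it passes through the network, so the class must be closed. The oscillation changes sign across each link, so the class must also be bipartite.

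**THEOREM 1.** *Let Assumptions 1–3 hold. Under either rule, the following hold with probability one.*

1. *The sequence $y_t$ is bounded, and each of its limit points is an equilibrium.*
2. *The inventory $y_{i,t}$ converges for every firm $i$ outside the closed bipartite classes.*
3. *On a closed bipartite class $K$, the limit points of $(y_{i,t})_{i\in K}$ lie on one line with direction $(\sigma_iw_i)_{i\in K}$.*

No closed bipartite class can be removed from the exception.

**THEOREM 2.** *Let Assumptions 1 and 3 hold, and let $K$ be a closed bipartite class. For either rule and any initial inventories, there is a demand distribution of bounded support, satisfying Assumption 2, under which a.s. no firm in $K$ has a convergent inventory.*

The distribution in Theorem 2 is singular. For bounded densities, the answer depends on the step size.

**THEOREM 3.** *Let Assumptions 1 and 3 hold, let $a_t$ be nonincreasing, and let the whole market be a closed bipartite class. Fix either rule and any initial inventories. Then $y_t$ converges a.s. for every iid demand with a bounded density of bounded support if and only if $\sum_ta_t^{3/2}<\infty$.*

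These counterexamples are tailored to the step sizes. One might therefore expect convergence for a fixed distribution on a few integers. There is, however, an arithmetic obstruction.

In the market of Proposition 1, the combined stock of firms 1 and 2 moves by $0$ or $\pm a_t$ under rule (2). Over short horizons it stays on a grid of mesh $a_t$. As $a_t$ shrinks, this grid slides past the equilibrium total 3 again and again. The overflow from firm 3 is only of order $a_t$, but it changes stockout outcomes whenever a grid point lies just above 3. Firm 1 gains stock at those times, and firm 2 gains when no grid point is that close.

**THEOREM 4.**

1. *If $N=2$, demand is integer valued and Assumptions 1–3 hold, then $y_t$ converges a.s. to an equilibrium under either rule.*
2. *In the market of Proposition 1, let the firms use rule (2) with $a_t=ct^{-\kappa}$, where $c>0$ and $\frac12<\kappa\le1$. For every $\beta\in(0,1]$ and all initial inventories, $y_t$ a.s. fails to converge. If $\kappa<1$, then a.s. $\liminf_ty_{1,t}=1$ and $\limsup_ty_{1,t}=2$.*

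Thus an arbitrarily weak link from a firm with constant demand, carrying a flow that tends to zero, keeps its rivals in motion forever. We do not know whether integer demand can have this effect under rule (3).

Appendix A collects two tools, and Appendices B–D prove the theorems.

## Appendix A: Best Responses and Drift

Let $h_i(y):=\gamma_i-P[\bar d_i(y)<y_i]$. Let $\mathcal F_t$ be generated by the demands before period $t$. Put $\psi(z):=z$ under rule (2) and $\psi(z):=\log z$ under rule (3).

**CLAIM 1.**

1. *For $B\in\{L_i,U_i\}$, we have $B(y')\le B(y)+\sum_j\alpha_{i,j}(y_j-y_j')^+$.*
2. *If $y_i>L_i(y)$, then $h_i(y)\le0$. If $y_i<U_i(y)$, then $h_i(y)\ge0$.*
3. *If $y_i>U_i(y)$, then $h_i$ is below a negative constant near $y$. If $y_i<L_i(y)$, then $h_i$ is above a positive constant near $y$.*
4. *There are a.s. convergent series $\sum_t\eta_{i,t}$ such that*
$$\psi(y_{i,t+1})-\psi(y_{i,t})=a_th_i(y_t)+\eta_{i,t}, \tag{4}$$
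*except that "$=$" becomes "$\ge$" when the projection in (2) acts. This requires $y_{i,t}<a_t$.*

*Proof.* For every realization of demand,
$$\bar d_i(y')\le\bar d_i(y)+\sum_j\alpha_{i,j}(y_j-y_j')^+.$$
Taking quantiles gives part 1. Part 2 follows from the definitions. If $U_i(y)<z<y_i$, then $P[\bar d_i(y')<y_i']\ge P[\bar d_i(y)\le z]>\gamma_i$ for all $y'$ near $y$. The other half of part 3 is symmetric.

For part 4, the series $\sum_ta_t(\gamma_i-I_{i,t}-h_i(y_t))$ is an $L^2$-bounded martingale. Taking logarithms in (3) adds only terms of order $a_t^2$. ∎

**CLAIM 2.** *Suppose that $G_{t+1}-G_t\to0$, that $\sum_t\eta_t$ converges, and that $g<g'$. Suppose also that $G_{t+1}-G_t\le\eta_t$ for all large $t$ with $G_t\in[g,g']$. Then $\liminf G_t<g$ and $\limsup G_t>g'$ cannot both hold. The same is true with "$\ge\eta_t$" in place of "$\le\eta_t$".*

*Proof.* Otherwise $G_t$ crosses $[g,g']$ upward infinitely often. Each crossing gives a block of consecutive periods on which $\sum\eta_t\ge g'-g-o(1)$, contrary to the Cauchy criterion. For the second statement, use downward crossings. ∎

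## Appendix B: Proof of Theorem 1

Fix a path on which the series in Claim 1(4) converge.

### B.1. Size of the oscillations

On the set $\{y_i\ge U_i(\mathbf 0)+1\}$, the drift $h_i$ is below a negative constant. By (4), the process cannot remain in this set forever. Claim 2 then gives $\limsup_ty_{i,t}\le U_i(\mathbf 0)+1$. Hence the set $\Omega$ of limit points is compact, and $\|y_{t+1}-y_t\|\le Ca_t$.

Let $\underline y$ and $\overline y$ be the coordinatewise lower and upper limits, and put $R:=\overline y-\underline y$. If $R_i>0$, then

$$\overline y_i\le L_i(\underline y),\qquad \underline y_i\ge U_i(\overline y). \tag{5}$$

Indeed, $L_i(y_t)\le L_i(\underline y)+o(1)$ by Claim 1(1). If the first inequality failed, we could choose a compact interval strictly between $\max(\underline y_i,L_i(\underline y))$ and $\overline y_i$. Eventually $h_i(y_t)\le0$ whenever $y_{i,t}$ is in that interval, which contradicts Claim 2. The second inequality is symmetric.

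It follows that

$$R_i\le L_i(\underline y)-U_i(\overline y)\le L_i(\underline y)-L_i(\overline y)\le(\alpha R)_i. \tag{6}$$

The bound $R_i\le(\alpha R)_i$ is trivial when $R_i=0$. Summing over $i$ and using Assumption 1 gives $R=\alpha R$. Thus $R$ is an invariant measure of a finite substochastic chain. It vanishes outside the closed classes, and on each closed class it is a nonnegative multiple of $w$.

If $R_i=0$, then $R_j=0$ for every link $j\to i$. So $L_i(y_t)$ and $U_i(y_t)$ converge. The limit of $y_{i,t}$ lies between their limits. Otherwise, Claim 1(3) and (4) would drive $\psi(y_{i,t})$ to $+\infty$, or would drive it to $-\infty$ while $y_{i,t}$ has a positive limit.

### B.2. Shape of the oscillations

Let $K$ be a closed class on which $R>0$. Equality holds in (6), and hence in (5). For $i\in K$ and $\underline y\le y\le\overline y$, Claim 1(1) gives

$$\overline y_i-\sum_j\alpha_{i,j}(y_j-\underline y_j)\le L_i(y)\le U_i(y)\le\underline y_i+\sum_j\alpha_{i,j}(\overline y_j-y_j).$$

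The two outer expressions are equal because $R=\alpha R$. For $i,j\in K$, define

$$x_i:=\frac{2y_i-\overline y_i-\underline y_i}{R_i}\in[-1,1],\qquad \pi_{i,j}:=\frac{\alpha_{i,j}R_j}{R_i}.$$

A firm outside $K$ with a link into $K$ belongs to no closed class, so it has $R_j=0$. Therefore $\pi$ is an irreducible matrix with row sums 1. In the new coordinates, the unique best response of firm $i$ is $-(\pi x)_i$.

**CLAIM 3.** *For every point of $\Omega$, with coordinates $x$, there is a point of $\Omega$, with coordinates $x'$, such that for all $i\in K$,*
$$x_i>-(\pi x)_i\ \Rightarrow\ x_i'>x_i,\qquad x_i<-(\pi x)_i\ \Rightarrow\ x_i'<x_i.$$

*Proof.* Under rule (3), Assumption 2 and (5) give $\underline y_i>0$. So under both rules $\psi$ is continuous and strictly increasing on $[\underline y_i,\overline y_i]$.

Let $y_{t_n}$ tend to the given point. For a small $\delta>0$, choose $s_n<t_n$ with $\sum_{s_n\le t<t_n}a_t\to\delta$. Between these periods the path stays in a neighborhood where Claim 1(3) applies. Summing (4) shows that any limit point of $y_{s_n}$ has the required properties. ∎

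Choose a point of $\Omega$ at which some $x_i$ equals 1. Since $x_i'>1$ is impossible, Claim 3 forces $x_j=-1$ for each link $j\to i$ in $K$. Likewise, a coordinate equal to $-1$ forces its predecessors to equal 1. By strong connectivity, all coordinates equal $\pm1$ and all links join opposite signs. Hence $K$ is bipartite, which proves part 2.

Now put $z_i:=\sigma_ix_i$. The best response in these coordinates is $(\pi z)_i$. Choose a point of $\Omega$ that maximizes $\max_iz_i-\min_iz_i$, and suppose this spread is positive. By irreducibility, some maximal coordinate has $z_i>(\pi z)_i$, and some minimal coordinate has $z_j<(\pi z)_j$. Claim 3 yields a point of $\Omega$ with a larger spread, a contradiction.

Thus $z$ is a constant vector at each point of $\Omega$. This proves part 3. It also gives $z=\pi z$, so every firm in $K$ plays a best response at every limit point. Together with B.1, this proves part 1. ∎

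## Appendix C: Proofs of Theorems 2 and 3

One construction proves both Theorem 2 and the necessity half of Theorem 3. Give demand 1 to firms in closed classes other than $K$, and demand 0 to firms in no closed class. No customer then enters $K$ from outside. In C.1–C.3, all indices range over $K$.

### C.1. A family of demand distributions

Take $w$ as in (1), and fix $\epsilon>0$ with $0<\gamma_i-\epsilon/2<1-2\epsilon$ for all $i$. Let $\nu_+$ and $\nu_-$ be distributions on $[-r_0,r_0]$, where $r_0:=\min_iw_i/4$.

Let the variables $V_i$ be independent and uniform on $[0,w_i/4]$. Independently of them, let $X_i$ have distribution $\nu_\pm$ for $i\in K_\pm$. The dependence among the $X_i$ is specified in C.3. Demand is drawn from the following mixture.

- With probability $1-2\epsilon$, each $d_i$ is independently $V_i$ or $3w_i+V_i$. The first choice has conditional probability $(\gamma_i-\epsilon/2)/(1-2\epsilon)$.
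- For each side of $K$, with probability $\epsilon$, the firms on that side receive $d_i=w_i+X_i-\sum_j\alpha_{i,j}V_j$. The firms on the other side receive $d_j=3w_j+V_j$.

Put $T_i(y):=\sum_j\alpha_{i,j}(3w_j-y_j)^+$. Firm $i$ sees three kinds of period.

| Kind | Probability | Total demand |
|---|---|---|
| low | $\gamma_i-\epsilon/2$ | $\bar d_i\le w_i/2+T_i$ |
| marginal | $\epsilon$ | $\bar d_i=w_i+X_i+\sum_j\alpha_{i,j}\max(3w_j-y_j,-V_j)$ |
| high | the rest | $\bar d_i\ge3w_i$ |

Suppose that 0 is the unique median of both $\nu_+$ and $\nu_-$. The table gives

$$L_i\ge\frac{w_i}2,\qquad L_i\ge\min\Big(3w_i,\ w_i+\sum_j\alpha_{i,j}(3w_j-y_j)\Big),\qquad U_i\le w_i+T_i.$$

With $x_i:=y_i/w_i-2$ and $\pi_{i,j}:=\alpha_{i,j}w_j/w_i$, every equilibrium therefore satisfies

$$\min\big(1,-(\pi x)_i\big)\le x_i\le-\sum_j\pi_{i,j}\min(x_j,1).$$

A coordinate of maximal absolute value forces all its predecessors to take the opposite value. Hence every equilibrium has the form $y^\theta_i:=(2+\theta\sigma_i)w_i$ for some $\theta\in\mathbb R$, and satisfies $y^\theta\ge w/2$.

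Define
$$u_i(y):=y_i+\sum_j\alpha_{i,j}y_j-4w_i,\qquad \phi_\pm(u):=\nu_\pm\big((-\infty,u)\big)-\tfrac12.$$
Then $u(y^\theta)=0$. Since $K$ is closed and bipartite, $\sum_i\sigma_iu_i(y)=0$ for all $y$.

Let $y$ be close to $y^\theta$ with $\theta<1$, so that $y_i<3w_i$ on $K_+$. A firm in $K_+$ has no leftover in high periods, and in marginal periods has leftover only if $X_i<u_i$. A firm in $K_-$ has leftover in all low periods, and in marginal periods exactly when $X_i<u_i$. Consequently,

$$\sigma_ih_i(y)=-\epsilon\,\sigma_i\phi_{\sigma_i}(u_i(y))+e_i(y),\qquad e_i(y)\ge0. \tag{7}$$

### C.2. Distributions that favor one side

Say that $(\nu_+,\nu_-)$ *favors $K_+$* if, for some $\lambda>0$, one of the following holds for all $u$ near 0.

- **(A)** $(\phi_+,\phi_-)(u)=(-2N\lambda,-\lambda)$ for $u\le0$, and $(\phi_+,\phi_-)(u)=(\lambda,2N\lambda)$ for $u>0$.
- **(B)** $\phi_\pm(u)=\lambda(2u\mp|u|)$.

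Favoring $K_-$ is defined by exchanging the sides. In each case 0 is the unique median of both distributions.

**CLAIM 4.** *Let the pair favor $K_+$. In case (B), assume also that $a_t$ is nonincreasing and $\sum_ta_t^{3/2}=\infty$. Then a.s. every limit point is $y^\theta$ for some $\theta\ge1$.*

*Proof.* Consider $y$ near a point $y^\theta$ with $\theta<1$. Because $\sum_i\sigma_iu_i=0$, either some $i\in K_+$ has $u_i\le0$ or some $i\in K_-$ has $u_i>0$. In case (A), (7) therefore gives
$$\sum_i\sigma_ih_i\ge\epsilon N\lambda.$$
In case (B), it gives
$$\sum_i\sigma_ih_i=\epsilon\lambda\sum_i|u_i|+\sum_ie_i\ge(\|u\|+\|h\|)/C.$$

By Theorem 1 and C.1, all limit points have the form $y^\theta$. The function $G(y):=\sum_i\sigma_i\psi(y_i)$ increases strictly with $\theta$ along this line, and its drift is nonnegative near the part with $\theta<1$. By Claim 2, if some limit point has $\theta<1$, then it is the only limit point. On that event, (4) implies that $\sum_ta_t\sum_i\sigma_ih_i(y_t)$ converges. This is impossible in case (A).

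In case (B), we obtain on the same event

$$\sum_ta_t\big(\|u(y_t)\|+\|h(y_t)\|\big)<\infty. \tag{8}$$

Fix $i$, and write $v_t:=u_i(y_t)$ and $\Delta_t:=v_{t+1}-v_t$. For large $t$,
$$|\Delta_t|\le Ca_t,\qquad |E[\Delta_t\mid\mathcal F_t]|\le Ca_t\|h(y_t)\|.$$
Let $A_t$ be the event that period $t$ is low for every firm. It is independent of $\mathcal F_t$ and has a fixed positive probability. On $A_t$ every firm lowers its stock, so $|\Delta_t|\ge a_t/C$.

The function $f_t(v):=\sqrt{a_t+v^2}$ is convex, satisfies $|f_t'|\le1$, and has $f_t''\ge1/(12\sqrt{a_t})$ on $|v|\le2\sqrt{a_t}$. Hence, for large $t$,

$$f_{t+1}(v_{t+1})-f_t(v_t)\ge f_t'(v_t)\Delta_t+\frac{\Delta_t^2}{24\sqrt{a_t}}I\{|v_t|\le\sqrt{a_t}\}-\big(\sqrt{a_t}-\sqrt{a_{t+1}}\big).$$

The series $\sum_tf_t'(v_t)\Delta_t$ converges: its conditional means are absolutely summable by (8), and its conditional variances are summable. Since $f_t(v_t)$ is bounded, summing the inequality gives
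$$\sum_ta_t^{3/2}I\{A_t\}I\{|v_t|\le\sqrt{a_t}\}<\infty.$$
The conditional Borel–Cantelli lemma for bounded nonnegative summands removes the factor $I\{A_t\}$. Also, by (8),
$$\sum_ta_t^{3/2}I\{|v_t|>\sqrt{a_t}\}\le\sum_ta_t|v_t|<\infty.$$
Together these contradict $\sum_ta_t^{3/2}=\infty$. ∎

### C.3. Alternating the favored side

We use case (A) for Theorem 2 and case (B) for Theorem 3. In each case we need two properties.

- *Reversal.* For every small $r>0$, the favored side can be reversed by redistributing the mass of $\nu_\pm$ inside $(-r,r)$.
- *Insensitivity.* For a fixed pair and horizon $n$, any redistribution inside $(-r,r)$ changes the law of $(y_t)_{t\le n}$ by a total variation distance that tends to 0 with $r$, uniformly over redistributions.

**Case (A).** Let the $X_i$ on each side be equal, and start with distributions on $\{-r_0,0,r_0\}$. For reversal, move parts of the atoms at 0 to $\pm r/2$, so that (A) holds with the sides exchanged and with $\lambda/(4N)$ in place of $\lambda$.

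For insensitivity, note that the inventories reachable by period $n$ form a finite set that does not depend on the demand distribution. Multiply $w$, and with it $V$, by a scale factor. Fix a reachable $y$ and a realization of the second component of the mixture with $X=0$. Each $\bar d_i(y)$ increases strictly with the scale, so at most one scale gives $\bar d_i(y)=y_i$. By Fubini's theorem, we can fix the scale at the outset so that these ties have probability zero at all of the countably many reachable $y$. The probability that two values of $X$ in $(-r,r)$ give different indicators at some state reachable by period $n$ then tends to 0 with $r$. Coupling proves insensitivity.

**Case (B).** Let the $X_i$ be independent, and start with densities bounded by $4\lambda$, for a large $\lambda$. Near 0, each density equals $\lambda$ on one side and $3\lambda$ on the other. For reversal, exchange these values on $(-r/4,r/4)$. On the rest of $(-r,r)$, replace $\lambda$ by $\lambda/3$ and $3\lambda$ by $11\lambda/3$. This preserves the mass on each side of 0 and the bound $4\lambda$. Insensitivity holds because $(-r,r)$ has mass at most $8\lambda r$.

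Now construct pairs in stages, favoring $K_+$ at even stages and $K_-$ at odd stages. At stage $k$, Claim 4 provides $n_k>n_{k-1}$ such that the event

$$E_k:=\{(-1)^k\sigma_i(y_{i,n_k}-2w_i)>w_i/2\ \text{ for all }i\}$$

has probability at least $1-2^{-k}$. Choose $r_k<r_{k-1}/2$ so small that any redistribution inside $(-r_k,r_k)$ changes this probability by at most $2^{-k}$. Obtain the next pair by a reversal inside that interval.

The pairs converge in total variation. Their limit differs from stage $k$ only inside $(-r_k,r_k)$, so under the limit $P[E_k]\ge1-2^{1-k}$. By the Borel–Cantelli lemma, a.s. all but finitely many $E_k$ occur, and no inventory in $K$ converges.

Demand is bounded, and it is a.s. positive on $K$. This proves Theorem 2. In case (B), each component of the mixture is a translate or a shear of a bounded density. So demand has a bounded density, which proves necessity in Theorem 3. ∎

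### C.4. Sufficiency in Theorem 3

We subtract an averaged noise term, following Bravo and Cominetti (2024). A bounded density of bounded support makes $h$, defined by the same formula, Lipschitz on $\mathbb R^N$. The equilibria are then zeros of $h$ and have positive coordinates. By Theorem 1, the projection acts only finitely often. Thus, for large $t$,

$$y_{i,t+1}=y_{i,t}+a_t\chi_{i,t}h_i(y_t)+a_t\xi_{i,t},\qquad \xi_{i,t}:=\chi_{i,t}\big(\gamma_i-I_{i,t}-h_i(y_t)\big),$$

where $\chi_{i,t}=1$ under (2) and $\chi_{i,t}=y_{i,t}$ under (3). Paths are bounded. By capping $\chi_{i,t}$ at a constant and letting that constant grow, we may treat the martingale differences $\xi_t$ as uniformly bounded.

Fix $t_0$ with $a_{t_0}\le1$, and define
$$Z_{t+1}=(1-a_t)Z_t+a_t\xi_t,\qquad v_{t+1}=(1-a_t)v_t+a_t^2,$$
with $Z_{t_0}=0$ and $v_{t_0}=a_{t_0}$. By induction, $E\|Z_t\|^2\le Cv_t$ and $v_t\ge a_t$. Concavity of the square root gives

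$$\sqrt{v_{t+1}}\le\sqrt{v_t}-\tfrac12a_t\sqrt{v_t}+\tfrac12a_t^{3/2}.$$

Hence $\sum_ta_t\sqrt{v_t}<\infty$, and $\sum_ta_t\|Z_t\|<\infty$ a.s. Since $\sum_ta_t\xi_t$ also converges, $Z_t$ converges, and its limit must be 0.

On a fixed path, let $y^*$ be a limit point. Put
$$\tilde y_t:=y_t-Z_t,\qquad \rho_t:=\max_i\frac{|\tilde y_{i,t}-y_i^*|}{w_i}.$$
Let $y'$ be obtained from $\tilde y_t$ by raising coordinate $i$ by $g:=y_i^*+\rho_tw_i-\tilde y_{i,t}\ge0$. By (1), $\bar d_i(y')\le\bar d_i(y^*)+\rho_tw_i$, so $h_i(y')\le h_i(y^*)=0$. Thus $h_i(y_t)\le C(g+\|Z_t\|)$, and for large $t$,

$$\tilde y_{i,t+1}-y_i^*\le\rho_tw_i-g+Ca_t(g+\|Z_t\|)\le\rho_tw_i+Ca_t\|Z_t\|.$$

The lower bound is symmetric, so $\rho_{t+1}\le\rho_t+Ca_t\|Z_t\|$. Therefore $\rho_t$ converges. Its limit is 0 because $y^*$ is a limit point. ∎

## Appendix D: Proof of Theorem 4

### D.1. Two firms

By Theorem 1, we need only consider $\alpha_{1,2}=\alpha_{2,1}=1$ and a path whose limit points fill a nondegenerate segment of a line $y_1+y_2=Q$. Here
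$$h_i(y)=\gamma_i-P[d_i<y_i,\ d_1+d_2<y_1+y_2].$$
Choose a compact nondegenerate piece of the segment's interior on which neither coordinate is an integer. Near this piece,
$$h_i(y)=h_i^0-b_iI\{y_1+y_2>Q\}$$
for constants $h_i^0$ and $b_i\ge0$.

Put $G(y):=b_2\psi(y_1)-b_1\psi(y_2)$, or $G(y):=\psi(y_1)-\psi(y_2)$ if $b_1=b_2=0$. Then $G$ is strictly monotone along the segment and has constant drift near the chosen piece. Whatever the sign of that drift, (4) and Claim 2 give a contradiction. ∎

### D.2. Three firms: the process at scale $a_t$

All statements below hold a.s. for large $t$. By Theorem 1 and Proposition 1, $y_t$ approaches the equilibrium segment. In particular, the projection eventually stops acting. Put

$$z_t:=\frac{y_{3,t}-1}{a_t},\qquad q_t:=\beta(-z_t)^+,\qquad S_t:=\frac{y_{1,t}+y_{2,t}-3}{a_t},\qquad \zeta_t:=1-I_{1,t}-I_{2,t}.$$

Firm 3 sends the amount $a_tq_t$ to firm 1. We have $a_t/a_{t+1}-1=O(a_t)$, while $a_tz_t\to0$ and $a_tS_t\to0$. Therefore

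$$z_{t+1}=z_t+\tfrac13-I\{z_t>0\}+o(1),\qquad S_{t+1}=S_t+\zeta_t+o(1). \tag{9}$$

The sequence $z_t$ is deterministic, and (9) gives $-\frac23-o(1)\le z_t\le\frac13+o(1)$. Call period $t$ *marked* if $z_{t-1}>0$. Consecutive marked periods are at most four apart, and

$$q_t\le\tfrac23+o(1)\ \text{ always},\qquad q_t\ge\tfrac\beta3-o(1)\ \text{ in marked periods}. \tag{10}$$

Let $D_t:=d_{1,t}+d_{2,t}$. When $D_t=0$, firms 1 and 2 both have leftover. When $D_t=3$,

$$I_{1,t}=I\{S_t>q_t,\ y_{1,t}>d_{1,t}+a_tq_t\},\qquad I_{2,t}=I\{S_t>0,\ y_{2,t}>d_{2,t}\}. \tag{11}$$

Let $\zeta_t^0$ equal 1 if $D_t=3$ and $-1$ otherwise. These variables are iid with mean $\mu:=1-2p_0=0.102$. From (11),

$$\zeta_t\le\zeta_t^0,\qquad \zeta_t=\zeta_t^0\ \text{ if }S_t\le0,\qquad \zeta_t\le0\ \text{ if }S_t>q_t. \tag{12}$$

**CLAIM 5.** *We have $\limsup_nn^{-1}\sum_{t\le n}S_t<0$. Moreover, there is a deterministic $C_0$ such that, for each $\ell>0$,*
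$$\sum_{n\le t\le(1+\ell)n}|S_t|\le C_0\ell n+o(n).$$

*Proof.* We first show that $S_t\le2$. Some period in $[0.9t,t)$ has $\zeta=1$. Otherwise the periods with $D=0$ would lower the combined stock by an amount of order $ta_t$, which does not tend to 0. Let $r<t$ be the last such period. By (10) and (12),
$$S_t\le\frac{a_r}{a_t}(q_r+1)\le\tfrac{10}9\cdot\tfrac53+o(1)<2.$$

We use the following facts about Lindley's recursion (Loynes 1962, Asmussen 2003). Let $\xi_t$ be bounded and iid with negative mean. Almost surely, all solutions of $W_{t+1}=(W_t+\xi_t)^+$ eventually coincide, whatever their starting times and values. Their time averages converge to $E[\sup_{n\ge0}\sum_{t\le n}\xi_t]$, which is finite.

For $\delta>-\mu$, let $W^\delta$ be a solution with $\xi_t=-\zeta_t^0-\delta$, and let $m(\delta)$ be its limiting average. The gambler's ruin formula gives $m(0)=p_0/(1-2p_0)>4$. By monotone convergence, $m(\delta)>3$ for some $\delta>0$.

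By (9), (12) and $S_t\le2$, the sequence $2-S_t$ eventually satisfies the recursion for $W^\delta$ with "$\ge$". Likewise, $(-S_t-2)^+$ eventually satisfies the recursion for $W^{-\mu/2}$ with "$\le$". The recursion is monotone, so eventually
$$-2-W_t^{-\mu/2}\le S_t\le2-W_t^\delta.$$
Both assertions follow, with $C_0=2+m(-\mu/2)$. ∎

### D.3. Rotation of the grid

Define $\Theta_t:=S_t-\sum_{s<t}\zeta_s$. The $\zeta_s$ are integers, so $\Theta_t$ and $S_t$ have the same fractional part. From $a_{t+1}S_{t+1}=a_t(S_t+\zeta_t)$ we get

$$\Theta_{t+1}-\Theta_t=\Big(1-\frac{a_{t+1}}{a_t}\Big)S_{t+1}=\Big(\frac\kappa t+O(t^{-2})\Big)S_{t+1}.$$

Claim 5 and summation by parts give $\Theta_t\to-\infty$. The increments of $\Theta_t$ tend to 0 by (9). Hence every number in $(0,1)$ is a limit point of the fractional part of $S_t$.

Fix $0<\ell\le10^{-6}$ with $C_0\ell<\beta/12$, and call $[n,(1+\ell)n)$ a *window*. By Claim 5, $\Theta_t$ varies by at most $C_0\ell+o(1)$ in a window. Starting windows where the fractional part is close to $5/6$ or to $\beta/6$, we obtain infinitely many of each of two types.

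- In a *quiet* window, the fractional part of $S_t$ stays in $(\frac34,\frac{11}{12})$.
- In an *active* window, it stays in $(\frac\beta{12},\frac\beta4)$.

Let $\Lambda$ count the periods of a window with $S_t>0$. By (9) and $S_t=o(t)$, the sum of $\zeta_t$ over the window is $o(n)$. By (12), $\zeta_t\ge\zeta_t^0-2I\{S_t>0\}$. Hence

$$\Lambda\ge\tfrac12\mu\ell n-o(n)\ge0.05\,\ell n. \tag{13}$$

### D.4. Opposite drifts in the two types of window

Suppose that $F_t$ is uniformly bounded and $\mathcal F_{t+k}$-measurable for a fixed $k$. Splitting the sum into $k$ martingales shows that $\sum_{t\le n}(F_t-E[F_t\mid\mathcal F_t])=o(n)$ a.s. This estimate holds along the whole path, so it applies to windows chosen with knowledge of the path. We use it for finitely many sequences.

*Quiet windows.* Suppose that $\liminf y_{1,t}>1$, so that $\limsup y_{2,t}<2$. In a quiet window, $S_t>0$ implies $S_t>q_t$. By (11),

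$$I_{1,t}-I_{2,t}\ge I\{S_t>0\}\big(I\{d_t=(1,2,1)\}-I\{d_t=(2,1,1)\}\big).$$

Summing over the window gives

$$\sum(I_{1,t}-I_{2,t})\ge(p_1-p_2)\Lambda-o(n)\ge10^{-4}\Lambda. \tag{14}$$

*Active windows.* Suppose that $\limsup y_{1,t}<2$, so that $\liminf y_{2,t}>1$. Demand $(2,1,1)$ then gives $I_{1,t}=0$ and $I_{2,t}=I\{S_t>0\}$. Demand $(1,2,1)$ gives $I_{1,t}\le I\{S_t>q_t\}$. If $\Lambda'$ counts the periods of the window with $0<S_t\le q_t$, then

$$\sum(I_{2,t}-I_{1,t})\ge p_2\Lambda-p_1(\Lambda-\Lambda')-o(n). \tag{15}$$

To bound $\Lambda'$, take a marked period $s$ and $k\in\{1,2,3,4\}$. Let $E_{s,k}$ be the event that:

- $S_{s-k}>0$;
- demand in period $s-k$ is $(2,1,1)$ if $S_{s-k}<1$, and $(0,0,1)$ otherwise;
- demand is $(2,1,1)$ in every period strictly between $s-k$ and $s$.

Since $p_0>p_2$, we have $P[E_{s,k}\mid\mathcal F_{s-k}]\ge p_2^kI\{S_{s-k}>0\}$.

Inside an active window, $E_{s,k}$ implies $0<S_s<1$, because $S_{s-k}\le2$ and the prescribed demands give $\zeta=0$ or $\zeta=-1$ as required. Then $S_s<\beta/4<q_s$ by (10). Summing over the marked periods of the window, we obtain for each $k$
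$$\Lambda'\ge p_2^k\sum_sI\{S_{s-k}>0\}-o(n).$$
Every period has the form $s-k$ for some marked $s$ and some $k\le4$. Also $\sum_{k=1}^4p_2^{-k}<240$. Thus $\Lambda\le240\Lambda'+o(n)$, and (15) gives

$$\sum(I_{2,t}-I_{1,t})\ge\Big(\frac{0.276}{240}-0.001\Big)\Lambda-o(n)\ge10^{-4}\Lambda. \tag{16}$$

*Conclusion.* Over a window, $y_{1,t}-y_{2,t}$ changes by $\sum a_t(I_{2,t}-I_{1,t})$, and $0\le a_n-a_t\le\ell a_n$. Combining (13), (14) and (16) with $\ell\le10^{-6}$ yields two implications.

- If $\liminf y_{1,t}>1$, then $y_{1,t}-y_{2,t}$ falls by at least $10^{-6}\ell c\,n^{1-\kappa}$ over infinitely many windows.
- If $\limsup y_{1,t}<2$, then it rises by at least that amount over infinitely many windows.

A convergent path would satisfy at least one hypothesis and neither conclusion. Hence $y_t$ does not converge. If $\kappa<1$, each conclusion contradicts boundedness, so both hypotheses fail. All limit points of $y_{1,t}$ lie in $[1,2]$, and therefore $\liminf y_{1,t}=1$ and $\limsup y_{1,t}=2$. ∎
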